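\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bze}{\bm{\zeta}}
\newcommand{\bphi}{\bm{\phi}}
\newcommand{\one}{\bm{1}}

\title{A Short Proof of Neural Zeroth-Order Kernel Invariance:\\ A Mean-Feature Perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zeroth-order (ZO) optimization trains a model from function values taken along random directions. Zhang et al.\ describe this process in function space through the Neural Zeroth-order Kernel (NZK). Their main theorem gives the expected NZK of a linear model in terms of the means and variances of the directions, and shows that it does not change during training. Their proof works with traces of products of random matrices. We give a three-line proof that uses no traces, matrix products or auxiliary lemmas. The NZK is the inner product of two independent random features, so its mean is the inner product of their means, and a single scalar covariance determines both. The argument proves the full theorem, including nonzero means and unequal variances, and does not need Gaussian directions.
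\end{abstract}

\section{Introduction and Related Work}

Zeroth-order (ZO) methods replace the gradient by a random direction weighted by a finite difference \citep{nesterov2017,malladi2023}. For first-order (FO) methods, the Neural Tangent Kernel (NTK) governs how predictions move during training \citep{jacot2018,lee2019}. \citet{zhang2026} introduced a ZO analogue, the Neural Zeroth-order Kernel (NZK). Their Theorem~1 computes its expectation for linear models and finds it constant in time, which is the basis of their closed-form dynamics. Their proof, the only one we know of, writes a kernel entry as a trace, rotates the factors, exchanges trace and expectation, and expands a matrix product. \citet{li2026} study a related but different kernel, in which only the parameter update is randomized.

A separate line of work computes the mean of a single randomized gradient. For centered directions, \citet[Section~4.1]{bird2018} and \citet[Theorem~1]{baydin2022} show, coordinate by coordinate, that the directional-derivative estimator is unbiased. \citet{belouze2022} computes its second moment in the same manner. \citet{zhang2026} themselves remark that the centered, unit-variance case of their theorem is consistent with unbiasedness. They also arrive, by way of the trace calculation, at an inner product of averaged features for linearized networks.

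We start from that inner-product form instead. Averaging each feature \emph{before} pairing the two reduces the theorem to the familiar coordinate computation, with one extra term for the mean. The formula is due to \citet{zhang2026} and the probability facts are standard, so what is new here is only the shorter derivation. We provide: \textbf{(1)} a self-contained three-line proof of the theorem, valid for all direction laws with the given means and covariances; \textbf{(2)} trace-free derivations of the companion formulas for a shared direction and for linearized networks.

\section{Preliminary}

Let $f(\bx;\theta)$ be a real-valued model, let $\theta_t\in\mathbb{R}^d$ be its parameter at step $t$, and fix $\epsilon>0$. To a direction $\bv\in\mathbb{R}^d$ we attach the \emph{feature}
\begin{equation}\label{eq:feature}
\bphi_{\bv}(\bx)=\frac{f(\bx;\theta_t+\epsilon\bv)-f(\bx;\theta_t-\epsilon\bv)}{2\epsilon}\,\bv .
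\end{equation}
\citet{zhang2026} use two random directions: $\bz$ drives the ZO update, and $\bze$ estimates $\partial f/\partial\theta$. For fixed inputs $\bx_i,\bx_j$, their definition of the NZK reads
\begin{equation}\label{eq:nzk}
K_{\bze,\bz}(\bx_i,\bx_j)=\big\langle\bphi_{\bze}(\bx_i),\bphi_{\bz}(\bx_j)\big\rangle .
\end{equation}
We write $\one\in\mathbb{R}^d$ for the all-ones vector and $\mathbb{V}$ for variance.

\section{The Expected Neural Zeroth-Order Kernel}

\subsection{Linear models through their mean features}

In Eq.~\ref{eq:nzk}, each direction already occupies its own side of the inner product. Keeping them apart leads directly to the following result.

\begin{thm}[{\citealp[Theorem~1]{zhang2026}, for general direction laws}]\label{thm:main}
Let $f(\bx;\theta)=\langle\theta,\bx\rangle$. Let $\bze$ and $\bz$ be independent random vectors with means $\mu_{\bze}\one$, $\mu_{\bz}\one$ and covariances $\sigma_{\bze}^2\bm{I}_d$, $\sigma_{\bz}^2\bm{I}_d$. Then at every step $t$,
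\begin{equation}\label{eq:main}
\E K_{\bze,\bz}(\bx_i,\bx_j)
=\sigma_{\bze}^2\sigma_{\bz}^2\langle\bx_i,\bx_j\rangle
+\big(\sigma_{\bze}^2\mu_{\bz}^2+\mu_{\bze}^2\sigma_{\bz}^2+d\,\mu_{\bze}^2\mu_{\bz}^2\big)
\langle\bx_i,\one\rangle\langle\one,\bx_j\rangle .
\end{equation}
In particular, the expected NZK is the same at all steps of training.
\end{thm}

The complete proof is in Appendix~\ref{app:main}. It shows that a direction with parameters $\mu,\sigma$ has mean feature $\sigma^2\bx+\mu^2\langle\bx,\one\rangle\one$. The four terms of Eq.~\ref{eq:main} come from pairing two such vectors, and the factor $d$ is $\langle\one,\one\rangle$. With zero means and unit variances, the mean feature is $\bx$ and the expected NZK is the NTK.

The original theorem is the case $\bze\sim\mathcal{N}(\mu_{\bze}\one,\sigma_{\bze}^2\bm{I}_d)$, $\bz\sim\mathcal{N}(\mu_{\bz}\one,\sigma_{\bz}^2\bm{I}_d)$. Independence of $\bze$ and $\bz$ is assumed there too, in the surrounding text and in the proof. It cannot be dropped, as the companion result for a shared direction shows.

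\begin{cor}[{\citealp[Corollary~2]{zhang2026}}]\label{cor:shared}
Let $f(\bx;\theta)=\langle\theta,\bx\rangle$, and let $\bze=\bz$ have i.i.d.\ centered entries with finite fourth moment. Then
\begin{equation}\label{eq:shared}
\E K_{\bz,\bz}(\bx_i,\bx_j)=\big(\mathbb{V}[z_1^2]+d\,(\E z_1^2)^2\big)\langle\bx_i,\bx_j\rangle .
\end{equation}
For $\bz\sim\mathcal{N}(\bm{0},\sigma_{\bz}^2\bm{I}_d)$, the coefficient is $(d+2)\sigma_{\bz}^4$.
\end{cor}

Appendix~\ref{app:shared} derives this from the first line of the proof of Theorem~\ref{thm:main}.

\subsection{Extension to linearized networks}

Consider $f^{\mathrm{lin}}(\bx;\theta)=f(\bx;\theta_0)+\langle\bg(\bx),\theta-\theta_0\rangle$ for a fixed map $\bg$ into $\mathbb{R}^d$. Its feature in direction $\bv$ is $\langle\bv,\bg(\bx)\rangle\bv$, which is the feature of a linear model at the input $\bg(\bx)$. Theorem~\ref{thm:main} therefore holds with $\bg(\bx)$ in place of $\bx$. For zero means and unit variances it gives
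\begin{equation}
\E K_{\bze,\bz}(\bx_i,\bx_j)=\langle\bg(\bx_i),\bg(\bx_j)\rangle .
\end{equation}
The kernel of \citet[Section~3.2]{zhang2026} is the case $\bg(\bx)=\E_{\bu}\bphi_{\bu}(\bx)$, the mean feature of $f$ at $\theta_0$, assumed to exist. It matters that the auxiliary direction $\bu$ is averaged first. Using one draw of $\bu$ for both inputs would give $\E_{\bu}\langle\bphi_{\bu}(\bx_i),\bphi_{\bu}(\bx_j)\rangle$. By Corollary~\ref{cor:shared}, this differs by a factor $d+2$ when $f$ is linear and $\bu$ is standard Gaussian.

\section{Conclusion}

For independent directions, the expected NZK is an inner product of mean features. In a linear model the features do not involve the parameters, and their means depend only on the first two moments of the directions. These observations give both the invariance and the explicit formula of \citet{zhang2026}.

\appendix
\begin{center}{\Large\bf Appendix}\end{center}

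\section{Additional Discussions}

\subsection{Comparison with the trace proof}

Both proofs cancel $\theta_t$, and both rely on independence and on the first two moments of the directions. After the cancellation, \citet[Appendices~B.1--B.2]{zhang2026}
\begin{enumerate}
\item rearrange the kernel entry into $\bze^\top\bx_i\bx_j^\top\bz\bz^\top\bze$;
\item insert a trace and use cyclicity to bring the two copies of $\bze$ together;
\item prove and apply a lemma that exchanges trace and expectation;
\item factor the expectation and compute the matrices $\E[\bze\bze^\top]$ and $\E[\bz\bz^\top]$;
\item expand a product of three $d\times d$ matrices and evaluate four traces.
\end{enumerate}
Step~1 separates two copies of $\bze$ that are adjacent in the definition, and steps~2 and~3 serve only to undo this. Applying independence to the definition itself removes all three. A scalar covariance then replaces the matrices of step~4, and one inner product replaces step~5.

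\section{Detailed Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $\bv$ be either $\bze$ or $\bz$. Since $f$ is linear, $\theta_t$ and $\epsilon$ cancel in Eq.~\ref{eq:feature}, so at every step
\begin{equation}\label{eq:one}
\bphi_{\bv}(\bx)=\langle\bv,\bx\rangle\,\bv .
\end{equation}
The $k$-th coordinate of this vector is integrable, because $\bv$ has finite second moments. Its mean is
\begin{equation}\label{eq:two}
\E\big[\langle\bv,\bx\rangle v_k\big]
=\operatorname{Cov}\big(\langle\bv,\bx\rangle,v_k\big)+\E\langle\bv,\bx\rangle\,\E v_k
=\sigma_{\bv}^2x_k+\mu_{\bv}^2\langle\bx,\one\rangle .
\end{equation}
By Eq.~\ref{eq:one}, the features $\bphi_{\bze}(\bx_i)$ and $\bphi_{\bz}(\bx_j)$ are independent. Each of the $d$ products in their inner product is therefore integrable, with mean equal to the product of the means:
\begin{equation}\label{eq:three}
\E K_{\bze,\bz}(\bx_i,\bx_j)
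=\big\langle\,\sigma_{\bze}^2\bx_i+\mu_{\bze}^2\langle\bx_i,\one\rangle\one,\;\;
\sigma_{\bz}^2\bx_j+\mu_{\bz}^2\langle\bx_j,\one\rangle\one\,\big\rangle .
\end{equation}
Since $\langle\one,\one\rangle=d$, this is Eq.~\ref{eq:main}, which does not involve $t$. \hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{cor:shared}}\label{app:shared}

We use the same cancellation as \citet{belouze2022}. By Eq.~\ref{eq:one},
\begin{equation}
K_{\bz,\bz}(\bx_i,\bx_j)=\sum_{k,l=1}^d(\bx_i)_k(\bx_j)_l\sum_{m=1}^d z_kz_lz_m^2 .
\end{equation}
If $k\neq l$, at least one of $z_k,z_l$ occurs only to the first power in $z_kz_lz_m^2$. That entry is centered and independent of the other factors, so the monomial has mean zero. If $k=l$, the inner sum has mean
\[
\E z_1^4+(d-1)(\E z_1^2)^2=\mathbb{V}[z_1^2]+d\,(\E z_1^2)^2 .
\]
This proves Eq.~\ref{eq:shared}. In the Gaussian case $\E z_1^2=\sigma_{\bz}^2$ and $\E z_1^4=3\sigma_{\bz}^4$, so the coefficient is $(d+2)\sigma_{\bz}^4$. \hfill$\blacksquare$

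\end{document}
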